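# Approximability of Nash Social Welfare with One Greedy Agent: Pairs versus Triples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider Nash social welfare when one agent's utility is an explicitly listed nondecreasing function of an integer supermodular score, and all other agents are submodular. If the score's complementary items come in disjoint pairs, we give a randomized polynomial-time $(12+\epsilon)$-approximation, however steep the function is. For every other class of scores closed under disjoint sums, no constant factor is possible unless P = NP. Both results follow from reductions to and from a problem in which each agent receives one item. The reduction to that problem loses a factor $O(d+1)$ when each item has at most $d$ complements. This loss is optimal assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP.

## 1 INTRODUCTION

An instance of the Nash social welfare (NSW) problem consists of a set $A$ of $n\ge2$ agents, a set $B$ of $m$ indivisible items, and a valuation $v_a:2^B\to\mathbb{R}_{\ge0}$ for each agent. An allocation $\{B_a\}_{a\in A}$ has *Nash product* $\prod_a v_a(B_a)$, and its NSW is the $n$-th root of this product. It is a *$\rho$-approximation* if its NSW is at least $1/\rho$ times the maximum.

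Bebchuk [2] showed that one supermodular agent among additive agents rules out every constant factor. This *greedy agent* has two features. She counts the complete triples of items she holds, and her utility is a very steep function of that count.

We ask how much complementarity can remain if the function is allowed to be arbitrarily steep. What happens if she collects pairs, or has increasing returns to an additive score? Is any pattern on three or more items harmless?

Even the additive score is not immediate. A steep function acts as a hard budget shared by all the other agents, and exceeding it by one unit can cost an unbounded factor. Nor can we meet the budget by dropping an agent, since the NSW would be zero. We show that, when each item has boundedly many complements, the whole difficulty lies in choosing one item per agent.

## 2 PRELIMINARIES

There is one *greedy agent* $g$ and a set $O$ of $k=n-1$ *ordinary agents*. Ordinary valuations are normalized, monotone and submodular. They are given by value oracles with rational values of polynomial bit length. We write $v(j)$ for $v(\{j\})$, and $x(S)=\sum_{j\in S}x_j$ for a vector $x$.

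*Scores and curves.* The greedy agent has valuation $v_g(S)=\varphi(h(S))$, where:

1. The *score* $h:2^B\to\mathbb{Z}_{\ge0}$ is normalized, monotone and supermodular, and is given by a value oracle. We put $W=h(B)$.
2. The *curve* $\varphi:\{0,\dots,W\}\to\mathbb{Q}_{\ge0}$ is nondecreasing and is listed in the input. In particular, $W$ is at most the input length.

We call a curve *convex* if its increments are nondecreasing and $\varphi(0)=0$. In that case $v_g$ is normalized, monotone and supermodular, because $\varphi(x+y)-\varphi(x)$ is nondecreasing in both $x$ and $y$.

*Degree.* Distinct items $j,j'$ are adjacent in the *dependency graph* of $h$ if, for some $S\subseteq B\setminus\{j,j'\}$,
$$h(S\cup\{j,j'\})-h(S\cup\{j'\})>h(S\cup\{j\})-h(S).$$
Thus the marginal score of an item depends only on which of its neighbors are present. The graph is part of the input, and its maximum degree is the *degree* of $h$, following Feige and Izsak [8].

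Additive scores have degree 0. A score has degree at most 1 exactly when it is a sum of functions on disjoint singletons and pairs. The agent of [2] has degree 2 and curve $\varphi(x)=\alpha^x$.

The *disjoint sum* of two scores is their sum on disjoint copies of their item sets.

*Costs.* Withholding a set $T$ from the greedy agent has *cost* $c(T)=W-h(B\setminus T)$. This function is normalized, monotone and submodular. The *price* of item $j$ is $p_j=c(\{j\})$. Let $\Gamma(T)$ consist of $T$ and all its neighbors.

**Lemma 2.1.** Let $h$ have degree at most $d$.

(a) $c(T\cup Z)\le c(T)+p(Z)$ for all $T,Z$.

(b) If $Z\cap\Gamma(T)=\emptyset$, then $c(T\cup Z)=c(T)+c(Z)$, and likewise for $h$.

(c) $p(Z)\le(d+1)c(Z)$ for all $Z$.

*Proof.* Part (a) follows from submodularity. For (b), add the items of $Z$ one at a time; the presence of $T$ changes none of their marginals. For (c), partition $Z$ into $d+1$ independent sets. Each such set $I$ has $p(I)=c(I)\le c(Z)$ by (b). ∎

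## 3 PRIOR WORK

For additive valuations, Cole and Gkatzelis [5] gave the first constant factor. Barman, Krishnamurthy and Vaish [1] reached $e^{1/e}+\epsilon$, and Viswanathan [22] recently went below $e^{1/e}$. For submodular valuations, the matching and rematching approach of Garg, Kulkarni and Kulkarni [10] led to a constant factor by Li and Vondrák [16]. Garg, Husić, Li, Végh and Vondrák [9] obtained $4+\epsilon$, and their analysis was sharpened to $3.56+\epsilon$ in [3]. Constant factors are also known for subadditive valuations with demand queries [6], and with a separate capacity for each agent [11].

Much less is known with complements. Besides [2], the closest work is by Pyne, Viswanathan, Yang and Zick [20]. They show that deciding whether the NSW can be positive is NP-hard when every agent may want pairs. For their dichotomous valuations, they approximate the optimum after a constant is added to each utility. We know of no earlier purely multiplicative constant factor in the presence of an agent with an arbitrary curve, even for an additive score.

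Our algorithm builds on [9], and Lemmas 7.1 and 7.4 adapt its local search and rematching arguments. The new step is to divide the greedy agent's loss into a part enforced exactly and a part controlled by prices. We also use Shapley's description of the core of a convex game [21], random separation [4], and the subsampling argument of Lee and Manurangsi [15], which goes back to Trevisan.

*Exact Matching* [19] asks whether a graph with red and blue edges has a perfect matching with exactly $t$ red edges. Mulmuley, Vazirani and Vazirani [17] solve it in randomized polynomial time. A deterministic polynomial-time algorithm has been announced for bipartite graphs [7]. To our knowledge the general case is open.

## 4 MAIN RESULT

Throughout, $0<\epsilon\le1$, and polynomial running times are polynomial in the input length and $1/\epsilon$.

**Theorem 4.1.** Let $\mathcal H$ be any class of scores closed under disjoint sums. Consider instances whose score lies in $\mathcal H$, with the curve part of the input.

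1. If every score in $\mathcal H$ has degree at most 1, there is a randomized polynomial-time $(12+\epsilon)$-approximation.
2. Otherwise, approximation within any factor $2^{\mathrm{poly}(n,m)}$ is NP-hard, even with additive ordinary agents and a convex curve.

For the class of all scores of degree at most 1, a deterministic polynomial-time constant-factor approximation exists if and only if Exact Matching is in P.

Beyond pairs, we determine what is possible with few agents.

**Theorem 4.2.** Consider scores of degree at most $d$.

1. There is a randomized $(4d+8+\epsilon)^{1-1/n}$-approximation that runs in time $(2e(d+1))^n\cdot\mathrm{poly}$.
2. Under the randomized Exponential Time Hypothesis, no constant factor is achievable in time $2^{o(n)}\cdot\mathrm{poly}$ for $d=2$.
3. Assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. For all fixed $n\ge2$ and $d\ge10^7$, no randomized polynomial-time algorithm achieves the factor $(d/10^7)^{1-1/n}$, even for convex curves.

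In particular, the agent of [2] allows a randomized polynomial-time $(16+\epsilon)$-approximation when $n=O(\log m)$. Part 3 uses ordinary agents that are submodular but not additive. A proof of the Unique Games Conjecture has been announced [18]; we keep it as an explicit hypothesis.

## 5 REDUCTION

We reduce NSW to the following problem.

**Definition 5.1 (Assignment).** The input consists of:

- a score $h$ on $B$, with $W$ in unary;
- a set of $k$ agents, and a set $F$ of additional *free items*;
- a bipartite graph between the agents and $B\cup F$, with nonnegative integer weights in unary;
- an integer budget $K\ge0$.

A matching is *feasible* if it covers all agents and its set $T$ of matched items satisfies $c(T\cap B)\le K$. The task is to find a feasible matching of maximum weight, or report that none exists.

Set $\delta=\epsilon/(16m(W+1))$. For every pair of nonnegative integers $K,s$ with $K+s\le W$, perform the following steps.

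- **Separate the cheap items**: Put $r_j=3kp_j/(2s+1)$ and $C=\{j\in B: r_j\le1/2\}$.
- **Reserve a matching**: Consider matchings between $O$ and $C$ that use only edges with $v_i(j)>0$. Choose one, $\tau$, of maximum cardinality and, subject to that, of maximum product of values. Let $H$ be its item set and $J=C\setminus H$. Put $\nu_i=\max_{j\in J}v_i(j)$, with $\nu_i=0$ if $J=\emptyset$.
- **Distribute cheap items**: Let $O^+=\{i:\nu_i>0\}$ and $u_i(S)=\nu_i+v_i(S)$. Maintain a partition of $J$ into a pool $P$ and bundles $R_i$ for $i\in O^+$, starting from $P=J$. Move single items between parts for as long as some move multiplies
$$\Psi=\prod_{i\in O^+}u_i(R_i)\cdot\prod_{j\in P}(1+r_j)$$
by more than $1+\delta$. Put $R_i=\emptyset$ for $i\notin O^+$, and $R=\bigcup_iR_i$.
- **Solve one Assignment instance**: Use score $h$ and budget $K$. The free items are a copy of each item of $H$ and one token per ordinary agent. Agent $i$ has an edge of *value* $v_i(j)$ to each $j\in B\setminus C$ and to the copy of each $j\in H$. She also has an edge of value $v_i(R_i)$ to her own token. Delete the edges of value zero. An edge of value $y$ gets weight $\lfloor\log_{1+\delta}(y/y_{\min})\rfloor$, where $y_{\min}$ is the least remaining value.
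- **Form an allocation**: If a feasible matching exists, give agent $i$ the bundle $R_i$ together with the item she is matched to, directly or through its copy. A token adds nothing. The greedy agent receives everything else.

Return the best allocation formed, or an arbitrary allocation if none was formed.

**Example 5.2.** The construction of [2] is an Assignment instance. Given a graph of maximum degree 3 without isolated vertices, take one item per vertex–edge incidence. The agents are the edges, each adjacent to its two incidences. The score counts the vertices all of whose incidences are held, so it has degree at most 2. A feasible matching exists exactly when the graph has a vertex cover of size at most $K$.

Exchanging the roles of vertices and edges gives a score of degree 1, and turns vertex cover into edge cover.

## 6 MAIN THEOREM

**Theorem 6.1.** Let $h$ have degree at most $d$.

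(a) Given an oracle for Assignment, the reduction runs in deterministic polynomial time. Its Nash product is at least the optimum divided by $(4d+8+\epsilon)^k$.

(b) Conversely, let $\rho\le2^{\mathrm{poly}(n,m)}$. An Assignment instance can be solved exactly in polynomial time with at most one call to a $\rho$-approximation for NSW. The call has $k$ additive ordinary agents, a convex curve, and the score $h$ extended by ignoring the free items.

We prove this in Section 7. The two parts together give an all-or-nothing statement.

**Corollary 6.2.** Consider a class of scores of degree at most $d$ that is closed under adding ignored items. Suppose it admits a polynomial-time $2^{\mathrm{poly}(n,m)}$-approximation for additive ordinary agents and convex curves. Then it admits a polynomial-time $(4d+8+\epsilon)$-approximation for submodular ordinary agents and all curves.

**Corollary 6.3.** Part 1 and the final assertion of Theorem 4.1 hold.

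*Proof.* By Theorem 6.1 and [17], it suffices to show that Assignment for degree at most 1 is equivalent to Exact Matching under deterministic polynomial-time Turing reductions.

Given an Assignment instance, regard the free items as isolated items of score zero. Build a graph on the agents, the items, and some spare vertices. Take as many spare vertices as items, plus one if needed to make the total number of vertices even. Each edge has a weight and a score:

| Edge | Weight | Score |
| --- | --- | --- |
| agent–item edge of the instance | as given | $0$ |
| edge $jj'$ of the dependency graph | $0$ | $h(\{j,j'\})$ |
| item $j$ to any spare vertex | $0$ | $h(\{j\})$ |
| any two spare vertices | $0$ | $0$ |

A perfect matching assigns an item to every agent. By superadditivity, its total score is at most the value of $h$ on the unassigned items. Conversely, every assignment extends to a perfect matching for which equality holds, by Lemma 2.1(b). To extend it, match intact pairs internally, match the other unassigned items to spare vertices, and pair up the remaining spare vertices. We therefore need a heaviest perfect matching of total score at least $W-K$.

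Give an edge of weight $a$ and score $x$ the length $(W+1)a+x$. Total scores are at most $W$, so the total length determines both totals. It suffices to test each of the polynomially many possible total lengths.

Color the edges of length zero blue. Replace an edge of length $w\ge1$ by a path of $2w-1$ alternately colored edges that begins and ends in red. The number of red edges in a perfect matching now equals the original total length. A matching itself is recovered by deleting edges and retesting.

For the other direction, take an Exact Matching instance on an even number $N$ of vertices, with target $t\le N/2$. The agents are the vertices. Each edge gives a pair of items, one adjacent to each endpoint. A complete pair scores $N+1$ if its edge is red and $N$ otherwise. Items of red edges have weight 1, and the other items have weight 0. Set $K=N^2/2+t$.

The pairs touched by a feasible matching form an edge cover. The budget allows at most $N/2$ edges, so this cover is a perfect matching, and it has at most $t$ red edges. Every such perfect matching gives a feasible matching whose weight is twice its number of red edges. Hence the optimum is $2t$ exactly when the answer is yes. ∎

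Taking an additive score and a 0–1 threshold curve gives a statement without a greedy agent. Suppose the items have integer prices in unary and must be bought from one hard budget. Then submodular NSW has a randomized polynomial-time $(8+\epsilon)$-approximation that never exceeds the budget.

**Corollary 6.4.** Part 2 of Theorem 4.1 holds.

*Proof.* Fix $f\in\mathcal H$ of degree at least 2, and let $c_f$ be its cost function. Its dependency graph has a connected component $X$ of size $b\ge3$.

For an ordering $\pi$ of $X$, let $x^\pi_j$ be the marginal cost of $j$ given its predecessors. Put $x=\sum_\pi x^\pi$. This nonnegative integer vector is $b!$ times the Shapley value. We claim that
$$x(Y)\le b!\,c_f(Y)\quad\text{for all }Y\subseteq X,\quad\text{with equality exactly for }Y\in\{\emptyset,X\}.\tag{1}$$

Deleting the items outside $Y$ from an ordering can only increase the marginals of the items of $Y$. So $x^\pi(Y)\le c_f(Y)$, with equality for $\emptyset$ and $X$.

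For any other $Y$, choose adjacent items $j\in Y$ and $j'\in X\setminus Y$. There is a set $T$ avoiding both such that the marginal cost of $j$ given $T\cup\{j'\}$ is strictly less than its marginal cost given $T$. Items outside $X$ do not affect this marginal, so we may take $T\subseteq X$. For an ordering that begins with $T,j',j$, the inequality $x^\pi(Y)\le c_f(Y)$ is strict. This proves (1).

We reduce from exact cover by $b$-element sets, which is NP-complete for every fixed $b\ge3$. The agents are the $k$ elements, where $b$ divides $k$. Let $h$ be the disjoint sum of one copy of $f$ per set. In each copy, identify $X$ with the elements of the set, and join item $j\in X$ to its element by an edge of weight $x_j$. There are no free items, and $K=(k/b)\,c_f(X)$.

By (1), a feasible matching has weight at most $b!\,K$. Equality forces it to use all or none of $X$ in each copy, which gives an exact cover. Conversely, an exact cover gives a feasible matching of that weight. Theorem 6.1(b) completes the proof. ∎

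**Corollary 6.5.** Parts 1 and 2 of Theorem 4.2 hold.

*Proof.* For part 1, it suffices to solve Assignment in the stated time. Let $T$ be the set of items of $B$ used by an optimal matching, so $|T|\le k$. Mark each item of $B$ independently with probability $1/(d+1)$. With probability at least $(e(d+1))^{-k}$, all of $T$ is marked and none of the at most $dk$ items of $\Gamma(T)\setminus T$ is marked. In that event, $T$ is a union of components of the marked subgraph.

By Lemma 2.1(b), costs add across these components. We find the best choice of components of total cost at most $K$, together with a matching of all agents into their items and $F$. A dynamic program does this by scanning the items component by component. It records the set of matched agents, the cost spent, and whether the current component is chosen, so it takes time $2^k\cdot\mathrm{poly}$. Every matching found is feasible, by monotonicity of $c$. After $(e(d+1))^k\cdot\mathrm{poly}$ repetitions we obtain an optimum with high probability.

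For part 2, the hypothesis implies that vertex cover on $N$-vertex graphs of maximum degree 3 has no $2^{o(N)}$-time algorithm [12, 13]. Apply Theorem 6.1(b) to Example 5.2, where $n\le3N/2+1$. ∎

## 7 PROOF OF MAIN THEOREM

The first two lemmas concern an arbitrary iteration $(K,s)$.

**Lemma 7.1.** The local search stops after polynomially many moves. At that point $r(R)\le k+2\delta m$. Moreover, there are numbers $q_j\ge0$ for $j\in J$ such that, for every $Y\subseteq J$ and $i\in O$,
$$q(Y)\le k+r(Y),\tag{2}$$
$$v_i(Y)\le\bigl(1+2q(Y)+4\delta|Y|\bigr)\max\{\nu_i,v_i(R_i)\}.\tag{3}$$

*Proof.* We have $u_i(R_i)\le(m+1)\nu_i$, and the pool's factor is largest at the start. So $\Psi$ grows by a factor of at most $(m+1)^k$, which bounds the number of moves by $O(k\delta^{-1}\log(m+1))$.

Put $q_j=r_j$ for $j\in P$, and
$$q_j=\frac{v_i(R_i)-v_i(R_i\setminus\{j\})}{u_i(R_i\setminus\{j\})}\qquad\text{for }j\in R_i.$$
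Removing $j$ from its part divides $\Psi$ by $1+q_j$.

For fixed $i$, the numerators sum to at most $v_i(R_i)$, by submodularity. Each denominator is positive and at least $v_i(j)+v_i(R_i\setminus\{j\})\ge v_i(R_i)$. Hence $q(R_i)\le1$, which gives (2). Since pool items are cheap, we also have $q_j\le1$ for all $j\in J$.

Moving $j\in R$ to the pool is not an accepted move, so
$$1+r_j\le(1+\delta)(1+q_j)\le1+q_j+2\delta.$$
Summing over $R$ gives $r(R)\le k+2\delta m$.

Likewise, for $i\in O^+$ and $j\in J\setminus R_i$, moving $j$ to $R_i$ is not accepted, so
$$v_i(R_i\cup\{j\})-v_i(R_i)\le(q_j+2\delta)\,u_i(R_i).$$
By monotonicity and submodularity,
$$v_i(Y)\le v_i(R_i)+(q(Y)+2\delta|Y|)\,u_i(R_i).$$
As $u_i(R_i)\le2\max\{\nu_i,v_i(R_i)\}$, inequality (3) follows. For $i\notin O^+$ it holds because $v_i(Y)=0$. ∎

**Lemma 7.2.** An allocation formed in iteration $(K,s)$ gives the greedy agent a score of at least $W-K-s$.

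*Proof.* The set $H$ has at most $k$ items, all cheap, so $r(H)\le k/2$. By Lemma 7.1 and the choice of $\delta$,
$$p(H\cup R)\le\frac{2s+1}{3k}\Bigl(\frac{3k}{2}+2\delta m\Bigr)<s+1.$$
Prices are integers, so $p(H\cup R)\le s$. The other items given to ordinary agents have cost at most $K$ together. Now apply Lemma 2.1(a). ∎

**Notation 7.3.** We may assume that the optimum is positive. Fix an optimal allocation, let $S_i$ be the bundle of $i\in O$, and put $U=\bigcup_{i\in O}S_i$. Let $t_i$ be a most valuable single item of $S_i$ for agent $i$, and put $T=\{t_i:i\in O\}$. From now on we consider the iteration
$$K=c(T),\qquad s=c(U)-c(T),$$
and write $M_i=\max\{v_i(t_i),\nu_i,v_i(R_i)\}>0$.

**Lemma 7.4.** The Assignment instance has a feasible matching whose edge values have product at least $\prod_{i\in O}M_i$.

*Proof.* Match each agent with $M_i=v_i(R_i)$ to her token. Among the other agents, let $O_\nu$ contain those with $M_i=\nu_i$. Every remaining agent has $M_i=v_i(t_i)>\nu_i$, so $t_i\notin J$. Match her to $t_i$ if $t_i\notin C$. These items form a subset of $T$, so they cost at most $K$. Let $O_H$ contain the agents that still remain, for whom $t_i\in H$. We must match $O_\nu\cup O_H$ to the free copies of $H$.

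Call $i'\in O_H$ the *successor* of $i$ if $\tau(i)=t_{i'}$. Each agent has at most one successor and at most one predecessor, and agents of $O_\nu$ have no predecessor. Following successors from $O_\nu$ therefore gives disjoint maximal paths.

Let $i_0,\dots,i_L$ be one of these paths. Modify $\tau$ by giving $i_0$ her best item of $J$, and giving $i_\ell$ the item $t_{i_\ell}=\tau(i_{\ell-1})$ for $1\le\ell\le L$. The result is a matching into $C$ in which each $i_\ell$ has value $M_{i_\ell}>0$. Since $\tau$ has maximum cardinality, it already covers $i_L$. Since it then has maximum product,
$$\prod_{\ell=0}^{L}v_{i_\ell}(\tau(i_\ell))\ge\prod_{\ell=0}^{L}M_{i_\ell}.$$

Match each agent $i$ on a path to the copy of $\tau(i)$, and each other agent $i'\in O_H$ to the copy of $t_{i'}$. No copy is used twice, because $\tau(i)=t_{i'}$ would put $i'$ on the path of $i$. ∎

**Lemma 7.5.** $\prod_{i\in O}v_i(S_i)\le(4d+8+4\delta m)^k\prod_{i\in O}M_i$.

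*Proof.* Let $Z=U\setminus\Gamma(T)$. By Lemma 2.1(b), $c(T)+c(Z)=c(T\cup Z)\le c(U)$, so $c(Z)\le s$. Lemma 2.1(c) gives $p(Z)\le(d+1)s$, and hence
$$2r(Z)\le3k(d+1).\tag{4}$$

Put $Y_i=S_i\cap Z\cap J$. Every single item of $S_i$ is worth at most $M_i$ to agent $i$. By subadditivity and (3), $v_i(S_i)\le\beta_iM_i$, where
$$\beta_i=|S_i\setminus Y_i|+1+2q(Y_i)+4\delta|Y_i|.$$

An item of $S_i\setminus Y_i$ lies in $\Gamma(T)$, in $H$, or in $Z\setminus C$. Items of the last kind have $2r_j>1$. Thus
$$\sum_i|S_i\setminus Y_i|\le k(d+1)+k+2r(Z\setminus C).$$
By (2), $\sum_iq(Y_i)\le k+r(Z\cap J)$. Combining these bounds with (4),
$$\sum_i\beta_i\le k(d+5)+2r(Z)+4\delta m\le k(4d+8)+4\delta m.$$
The AM–GM inequality completes the proof. ∎

*Proof of Theorem 6.1(a).* There are at most $(W+1)^2$ iterations. Each takes polynomial time and produces polynomially bounded weights.

Consider the iteration of Notation 7.3. By Lemma 7.4 it forms an allocation. Rounding the weights loses a factor of at most $(1+\delta)^k$, and each ordinary agent receives at least the value of her edge. By Lemma 7.5, the product of the ordinary agents' utilities is at least $\prod_iv_i(S_i)$ divided by the $k$-th power of
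$$(1+\delta)(4d+8+4\delta m)\le4d+8+16\delta m\le4d+8+\epsilon.$$
Here we assumed, without loss of generality, that $d\le m-1$.

By Lemma 7.2, the greedy agent's score is at least $W-c(U)=h(B\setminus U)$. Her utility is therefore at least her utility in the optimal allocation. ∎

*Proof of Theorem 6.1(b).* If $K\ge W$, the budget is vacuous and the problem is ordinary weighted matching. Otherwise, take the convex curve
$$\varphi(x)=\max\{0,\;x-(W-K-1)\}.$$
It is positive exactly when $x\ge W-K$, and its positive values lie in $[1,W]$.

Let $m$ count the free items as well, and let $Q>\rho^nWm^k$ be an integer of polynomial bit length. Agent $i$ is additive. She values item $j$ at $Q^{a_{ij}}$ if $ij$ is an edge of weight $a_{ij}$, and at zero otherwise.

A feasible matching of weight $a^*$ gives an allocation with Nash product at least $Q^{a^*}$. Conversely, take an allocation with positive Nash product and keep each ordinary agent's best item. This is a feasible matching. If its weight is $a$, the Nash product was at most $Wm^kQ^a$.

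So a $\rho$-approximation has positive NSW exactly when the instance is feasible. In that case $Q^{a^*-a}\le\rho^nWm^k<Q$ for the optimal weight $a^*$, which forces $a=a^*$. ∎

## 8 PROOF OF TIGHTNESS

We prove part 3 of Theorem 4.2. A *unique game* has variables, $\lambda$ labels, and a probability distribution on constraints. Each constraint is a bijection between the labels of two distinct variables.

We use the following consequence of the MAX-2LIN hardness theorem of Khot, Kindler, Mossel and O'Donnell [14]. Under the Unique Games Conjecture, for all sufficiently large fixed $\lambda$, it is NP-hard to distinguish games of value at least $1/2$ from games of value at most $\lambda^{-1/4}$.

Put $\Delta=\lfloor d/200\rfloor$, and fix such a $\lambda\ge64\Delta^{60}$. Take a game with $N_0$ variables, where we may assume that $N_0$ is large. Let $\mu_u>0$ be half the probability that a constraint contains $u$.

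- **Copy the variables**: Create $\lceil\mu_uN_0\rceil$ *nodes* for each variable $u$. Their total number $N$ lies in $[N_0,2N_0]$.
- **Sample edges**: Draw $\Delta N$ constraints independently. Turn each into an edge between uniformly random nodes of its two variables, and give it a uniformly random *owner* in $O$. Discard all edges at nodes of degree greater than $100\Delta$.
- **Define items**: Each surviving edge has $\lambda$ items, one per satisfying pair of labels. Each item is attached to its two node–label pairs.
- **Define ordinary agents**: Let $v_i(S)$ count the edges owned by $i$ that have an item in $S$. This function is submodular.
- **Define the greedy agent**: The items attached to a node–label pair form a *group*. Add $2N$ new items as singleton groups. Let $h(S)$ count the nonempty groups contained in $S$, and put $\varphi(x)=\max\{0,x-W+2N\}$.

Each item lies in at most two groups, each of size at most $100\Delta$. So $h$ is a score of degree at most $d$. The curve is convex because $W\ge2N$. The cost $c(U)$ is the number of groups that $U$ meets, and
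$$v_g(B\setminus U)=\max\{0,\,2N-c(U)\}.$$

**Lemma 8.1.** If the game has value at least $1/2$, then with probability at least $1/4$ some allocation has Nash product at least $N(\Delta N/(8k))^k$.

*Proof.* Label the nodes according to an optimal labeling. One sample meets a given node with probability at most $2/N_0\le4/N$. By Markov's inequality, conditioned on any one sampled edge, that edge is discarded with probability at most $2\cdot4\Delta/(100\Delta)=0.08$.

The expected fraction of samples that are satisfied and survive is therefore at least $0.46$. With probability at least $0.28$, this fraction is at least $1/4$. Owners are independent, $k$ is fixed and $N$ is large. So with overall probability at least $1/4$, every agent owns at least $\Delta N/(8k)$ such edges.

For each of these edges, give its owner the item that agrees with the labeling. These items meet at most $N$ groups, so the greedy agent has utility at least $N$. ∎

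**Lemma 8.2.** If the game has value at most $\lambda^{-1/4}$, then with probability at least $1-2^{-N}$ every allocation has Nash product at most $2N(210N/k)^k$.

*Proof.* Fix a set $L$ of $2N$ node–label pairs. Say that $L$ *supports* an edge if it contains labels of the two endpoints that satisfy the edge. Call a node *heavy* if it has more than $\Delta$ labels in $L$. There are at most $2N/\Delta$ heavy nodes, and they meet at most $200N$ surviving edges.

Let $\theta$ be the probability that one sample is supported and has no heavy endpoint. Label each variable independently by choosing a random node of it, and then a random label of that node in $L$. If the node has no label in $L$, choose any label. The expected value of this labeling is at least $\theta/\Delta^2$, so $\theta\le\Delta^2\lambda^{-1/4}$.

The probability of drawing at least $10N$ such samples is at most
$$\binom{\Delta N}{10N}\theta^{10N}\le(\Delta^3\lambda^{-1/4})^{10N}.$$
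There are $\binom{\lambda N}{2N}\le(2\lambda)^{2N}$ choices of $L$. So, except with probability at most $(4\Delta^{30}\lambda^{-1/2})^N\le2^{-N}$, every $L$ supports at most $210N$ surviving edges.

If the greedy agent has positive utility, the ordinary agents' items meet fewer than $2N$ groups. Their utilities then sum to at most $210N$, and the AM–GM inequality gives the bound. ∎

The ratio between the two bounds is
$$\tfrac12(\Delta/1680)^k>(d/10^7)^k.$$
A $(d/10^7)^{k/n}$-approximation would therefore distinguish the two cases with constant advantage, putting NP in BPP. Since $k/n=1-1/n$, this proves part 3 of Theorem 4.2. ∎
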